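\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Fixed-Point Risk-Sensitive Schr\"odinger Bridge\\ Is PPAD-Hard to Compute}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The risk-sensitive Schr\"odinger bridge, in its fixed-point form, asks for a
terminal cost whose risk-sensitive feedback steers one given law to another.
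Its value is known not to be that of a Kullback--Leibler projection, but
existence, uniqueness and computability were open beyond Gaussian marginals.
We address all three for Brownian dynamics with no state cost and risk
parameter $\theta\in(0,1)$. A bridge exists between any two laws with finite
second moments, if the exponentiated terminal cost is allowed to be a measure.
In dimension two and higher it need not be unique, even for marginals with
three atoms or with smooth densities. For each fixed rational $\theta$,
computing a bridge between finitely supported marginals in dimension five, to
inverse-polynomial accuracy, is PPAD-hard. At $\theta=0$, Sinkhorn's iteration
solves the same instances in polynomial time. Hence no polynomial-time
algorithm replaces that iteration unless all of PPAD is solvable in polynomial
time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The classical Schr\"odinger bridge exists under mild conditions, is unique,
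and is computed by Sinkhorn's iteration~\cite{leonard,liaisons}, in polynomial
time for discrete marginals~\cite{awr}. All three properties come from its
being a Kullback--Leibler (KL) projection. Behjoo~\cite{behjoo} replaced the
expected cost by the entropic risk $\frac1\theta\log\EE e^{\theta\,\rm cost}$,
enforced the terminal law through a fixed point for the terminal cost, and
showed that the resulting value is not a KL minimum against any regular fixed
reference. That work leaves open whether the fixed point exists in general,
and whether a contractive or otherwise stable iteration finds it. It also
notes that its obstruction is not a hardness result.

This paper shows that existence survives the loss of the projection, while
uniqueness and tractability do not. The mechanism is a mismatch of two rates.
Put $\gamma=1/(1-\theta)$ and let $s$ be the remaining time. When the target
consists of distant clusters, a particle heads for the cluster with the best
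score. The terminal cost enters this score with weight $s$, and the starting
point with weight $s^\gamma$. At $\theta=0$ the two fade together, and the
initial leader wins. For $\theta>0$ the lead can change, and an early contest
between two clusters can decide whether a third receives the particle. This
is enough to build logic gates.

Throughout, the dynamics are Brownian and there is no state cost, as in the
impossibility proof of~\cite{behjoo}. We treat the fixed-point bridge
developed there, and make no claim about the hard-constrained control problem
from which~\cite{behjoo} distinguishes it.

\paragraph*{Contributions}
For $\theta\in(0,1)$ we prove:
(i) existence for all marginals with finite second moments, with a
measure-valued terminal factor; the factor can be taken to be a function when
$\theta<1/2$, the supports are compact and the target density is bounded
(Section~\ref{sec:exist});
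(ii) non-uniqueness in every dimension $d\ge2$, with two bridges whose
endpoint couplings are almost mutually singular
(Section~\ref{sec:nonunique}); and
(iii) for rational $\theta$, PPAD-hardness of approximating the multiplier or
the endpoint coupling of a bridge in $\RR^5$, on polynomially bounded
instances (Section~\ref{sec:hard}).
Both negative results rest on a deterministic description of the dynamics
between distant clusters (Section~\ref{sec:clusters}).

\paragraph*{Related work}
The exponential criterion is classical~\cite{jacobson,whittle}. With a
prescribed terminal law, the earlier solvability results we know of are
Gaussian: scalar shooting from an isotropic initial law in~\cite{behjoo}, and
a locally unique solution of coupled Riccati equations near $\theta=0$
in~\cite{cherian}. The feedback is a Doob drift multiplied by $\gamma$, as in
classifier guidance~\cite{dhariwal}. The output of a given guided sampler,
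including its support, is studied in~\cite{chidambaram,cao}; here the output
is prescribed and the guide is unknown. The class PPAD was introduced
in~\cite{papadimitriou}, and contains the computation of approximate Nash
equilibria. PPAD-hardness is known for mean-field games whose dynamics and
rewards are part of the input~\cite{yardim}. In our problem the dynamics and
the cost are fixed, there is no interaction, and only the two marginals vary.
We reduce from \textsc{Pure-Circuit}~\cite{purecircuit}, through inhibitory
networks similar to the threshold games of~\cite{peng}. The fixed-point map in
Lemma~\ref{lem:brouwer} is Nash's~\cite{nash}.

\section{Preliminaries: the risk-sensitive bridge}
\label{sec:prelim}

Fix $\theta\in(0,1)$ and write $\gamma:=1/(1-\theta)$ and $s:=1-t$. Let $g_s$
be the density of $\mathcal N(0,sI_d)$, $\BB(y,r)$ a closed ball, and
$\cP(\cdot)$ the set of probability measures on a set. For
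$dX_t=u\,dt+dW_t$ in $\RR^d$ and a terminal cost $\lambda$, the criterion
\[
\frac1\theta\log\EE\exp\Bigl(\theta\int_0^1\tfrac12|u|^2dt+\theta\lambda(X_1)\Bigr)
\]
has the Hamilton--Jacobi--Bellman equation
$-\partial_tS=\frac12\Delta S-\frac{1-\theta}2|\nabla S|^2$, with
$S(1,\cdot)=\lambda$ and feedback $u=-\nabla S$. In terms of
$\psi=e^{-S/\gamma}$ this reads~\cite[Sec.~III]{behjoo}
\begin{equation}
\label{eq:system}
\begin{split}
&\partial_t\psi+\tfrac12\Delta\psi=0,\qquad u=\gamma\nabla\log\psi,\\
&dX_t=u(t,X_t)\,dt+dW_t .
\end{split}
\end{equation}

\begin{definition}[Bridge]
\label{def:bridge}
A \emph{bridge} from $\mu_0$ to $\mu_1$ is a smooth $\psi>0$ on
$(0,1)\times\RR^d$, together with a continuous process $(X_t)_{t\in[0,1]}$,
such that \eqref{eq:system} holds on $(0,1)$, $X_0\sim\mu_0$ and
$X_1\sim\mu_1$. Its \emph{endpoint coupling} is the law of $(X_0,X_1)$.
\end{definition}

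By Widder's representation~\cite{aronson}, $\psi(t,\cdot)=g_s*\nu$ for a
unique Radon measure $\nu$, the \emph{terminal factor}. Multiplying $\nu$ by a
constant does not change $u$. If $\nu$ has a density $\psi_1$, the terminal
multiplier is $\lambda=-\gamma\log\psi_1$. Allowing measures lets us treat
atomic targets, as one does at $\theta=0$.

Put $\ell:=\log\psi$. It\^o's formula gives
\begin{equation}
\label{eq:ito}
d\ell(t,X_t)=\tfrac{1-\theta^2}{2}|u|^2dt+\nabla\ell\cdot dW_t .
\end{equation}
For $t<T<1$, the inequality
$\frac{|x-y|^2}{1-t}\le\frac{|x-x'|^2}{T-t}+\frac{|x'-y|^2}{1-T}$ gives the
classical Harnack bound
\begin{equation}
\label{eq:harnack}
\ell(T,x')-\ell(t,x)\le\frac{|x-x'|^2}{2(T-t)}+\frac d2\log\frac{1-t}{1-T},
\end{equation}
also at $t=0$ when $\nu$ has compact support. Define
\begin{gather*}
I(T):=\EE\int_0^T|u|^2dt,\\
\cE:=\EE\int_0^1\!\sqrt{1-t}\,|u|^2dt=\int_0^1\!\frac{I(T)\,dT}{2\sqrt{1-T}} .
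\end{gather*}
If $\cE<\infty$, Cauchy--Schwarz shows that $X_t$ converges as $t\uparrow1$
and
\begin{equation}
\label{eq:tail}
\EE|X_1-X_T|^2\le 2d(1-T)+4\sqrt{1-T}\,\cE .
\end{equation}

\begin{lemma}[The terminal law]
\label{lem:terminal}
Let $\mu_0$ and $\nu$ be probability measures on a fixed compact set.
(i) The process \eqref{eq:system} started from $\mu_0$ exists and is unique,
$\cE<\infty$, and $X_1\in\supp\nu$ almost surely.
(ii) The law $F(\mu_0,\nu)$ of $X_1$ is jointly weakly continuous.
Moreover, (iii) the terminal factor of any bridge, between any marginals, is
supported in $\supp\mu_1$.
\end{lemma}

\begin{proof}
(i) We have $u=\gamma(m-x)/s$, where $m=m(t,x)$ is the mean of the
\emph{posterior}, the probability measure proportional to
$g_s(x-y)\nu(dy)$. The drift is smooth and of linear growth on each $[0,T]$,
$T<1$, so there is a unique solution on $[0,1)$. Write $m_\sigma$ for
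$m(1-\sigma,X_{1-\sigma})$. Variation of constants gives
\begin{equation}
\label{eq:voc}
X_t=s^\gamma X_0+\int_s^1\gamma s^\gamma\sigma^{-\gamma-1}m_\sigma\,d\sigma+\Xi_t,
\end{equation}
with $\Xi_t=s^\gamma\int_0^t(1-t')^{-\gamma}dW_{t'}$. The kernel has mass
$1-s^\gamma$, and integration by parts gives $|\Xi_t|\le2\sup|W|$. Also
$\ell(0,X_0)\ge-C$, and
\[
\ell(t,x)\le\tfrac d2\log\tfrac1s-\tfrac1{2s}\operatorname{dist}(x,\supp\nu)^2 .
\]
Taking expectations in \eqref{eq:ito}, we find that
$I(t)+s^{-1}\EE\operatorname{dist}(X_t,\supp\nu)^2\le C(1+\log\frac1s)$.
Hence $\cE\le C$ and $X_1\in\supp\nu$, with $C$ uniform in $(\mu_0,\nu)$.

(ii) Weak convergence of $\nu$ gives locally uniform convergence of $u$ and
$\nabla u$ on $[0,T]\times\RR^d$. So the law of $X_T$ is continuous for each
$T<1$, and \eqref{eq:tail} is uniform.

(iii) Let $y\in\supp\nu$ and $0<\delta<r$. For small $s_0$ we have
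$\ell(1-s_0,\cdot)\ge-\delta^2/s_0$ on $\BB(y,\delta/2)$. By
\eqref{eq:harnack}, $\ell\le C_r+\frac d2\log\frac1s$ on $\BB(y,r)$ for
$s\le\frac12$. Condition on $X_{1-s_0}\in\BB(y,\delta/2)$, which has positive
probability because the noise is nondegenerate, and stop $X$ on leaving
$\BB(y,r)$. By \eqref{eq:ito}, the expected integral of $|u|^2$ over
$s\in[2^{-k-1}s_0,2^{-k}s_0]$ is at most
\[
\tfrac2{1-\theta^2}\bigl(\delta^2/s_0+C_r+\tfrac d2\log(2^{k+1}/s_0)\bigr).
\]
Cauchy--Schwarz and summation over $k\ge0$ give
$\EE\int|u|\,dt\le C(\theta)\delta+o(1)$ as $s_0\to0$. Taking $\delta$ and
then $s_0$ small, $X$ stays in $\BB(y,r)$ with positive probability. Thus
$\mu_1(\BB(y,r))>0$ for all $r>0$.
\end{proof}

\section{The bridge exists}
\label{sec:exist}

There is no variational principle to exploit. We use only that the map
$\nu\mapsto F(\mu_0,\nu)$ is continuous and does not enlarge supports.

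\begin{lemma}[Support-preserving maps]
\label{lem:brouwer}
Let $\cB_1,\dots,\cB_k$ be closed balls. Let $\Phi$ be a weakly continuous
self-map of $\prod_i\cP(\cB_i)$ with $\supp\Phi_i(\nu)\subset\supp\nu_i$. If
each $\zeta_i\in\cP(\cB_i)$ is supported in the interior of $\cB_i$, then
$\Phi(\nu)=\zeta$ has a solution.
\end{lemma}

\begin{proof}
Partition $\RR^d$ into cubes $D$ of small side $h$, and let $D'$ be the closed
concentric cube of side $h/2$. Let $\nu_i$ be the mixture, with weights
$w_{iD}$, of the uniform laws on those $D'$ with $\zeta_i(D)>0$. These are
disjoint compact sets carrying $\Phi_i(\nu)$, so the deficits
$r_{iD}:=(\zeta_i(D)-\Phi_i(\nu)(D'))_+$ are continuous in $w$. Put
$r_i:=\sum_Dr_{iD}$. By Brouwer's theorem the map
$w_{iD}\mapsto(w_{iD}+r_{iD})/(1+r_i)$ has a fixed point, at which
$r_{iD}=w_{iD}r_i$.

Suppose $r_i>0$. Every cube of positive weight then has a positive deficit,
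and every cube of zero weight receives nothing. So $\Phi_i(\nu)$ has mass less
than one, which is absurd. We obtain $\nu^h$ with
$\Phi_i(\nu^h)(D')=\zeta_i(D)$ for all $i,D$. Any weak limit point of $\nu^h$
as $h\to0$ is a solution.
\end{proof}

\begin{theorem}[Existence]
\label{thm:exist}
For every $\theta\in(0,1)$ and all $\mu_0,\mu_1\in\cP(\RR^d)$ with finite
second moments, there is a bridge from $\mu_0$ to $\mu_1$.
\end{theorem}

\begin{proof}
\emph{Step 1: compact supports.} Apply Lemma~\ref{lem:brouwer}, with one ball,
to $\Phi=F(\mu_0,\cdot)$.

\emph{Step 2: an a priori bound.} Consider a bridge from Step~1. Below,
constants depend only on $\theta$, $d$ and a bound on the second moments.
Define $T_*\ge\frac12$ by $16\sqrt{1-T_*}=\frac12(1-\theta^2)$. For
$T\ge T_*$, \eqref{eq:ito}--\eqref{eq:tail} give
\begin{align*}
(1-\theta^2)I(T)&\le2\,\EE|X_T-X_0|^2+d\log\tfrac1{1-T}\\
&\le C+\tfrac12(1-\theta^2)\cE+d\log\tfrac1{1-T}.
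\end{align*}
For $T<T_*$ use $I(T)\le I(T_*)$. Integrate against the probability measure
$dT/(2\sqrt{1-T})$. Since $\cE<\infty$, this yields $\cE\le C$, and then
$\sup_T\EE|X_T|^2\le C$ by \eqref{eq:tail}.

Normalise $\psi$ so that $\EE\ell(0,X_0)=0$. Then $\EE\ell(T,X_T)\ge0$ by
\eqref{eq:ito}. Apply \eqref{eq:harnack} between $(0,X_0)$ and $(t,x)$, and
between $(t,x)$ and $(T,X_T)$ with $T=(1+t)/2$. Taking expectations gives
\begin{equation}
\label{eq:local}
-\frac{C(1+|x|^2)}{1-t}\le\ell(t,x)\le\frac{C(1+|x|^2)}t+\frac d2\log\frac1{1-t}.
\end{equation}

\emph{Step 3: the limit.} Approximate the marginals weakly by compactly
supported laws with bounded second moments, and take bridges
$(\psi^n,X^n,W^n)$. By \eqref{eq:local} and interior estimates for the heat
equation, a subsequence of $\psi^n$ converges, with all derivatives and
locally uniformly on $(0,1)\times\RR^d$, to a positive solution $\psi$. Next,
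\[
\Bigl(\int_t^{t'}|u^n|\Bigr)^2\le2\sqrt{t'-t}\int_0^1\sqrt{1-t''}\,|u^n|^2dt'',
\]
so $\cE\le C$ makes $(X^n,W^n)$ tight in $C([0,1])$. In a limit $(X,W)$, the
increments of $W$ are independent of the past of $(X,W)$. The integrated
equation passes to the limit on compact subintervals of $(0,1)$, and the
endpoint laws converge.
\end{proof}

\begin{proposition}[Regular targets]
\label{prop:regular}
Let the marginals have compact support and let $\mu_1$ have a bounded density.
Then the bridge of Step~1 has finite energy, $I(1)<\infty$. If
$\theta<\frac12$, its terminal factor has a density.
\end{proposition}

\begin{proof}
We bound the approximations $\nu^h$ of Lemma~\ref{lem:brouwer} uniformly in
$h$. We use only that the supports stay in a compact set, that $\nu^h$ has a
density $\psi_1$ which is constant on each $D'$ and zero elsewhere, and that
the terminal law $p$ satisfies $p(D')\le C|D'|$.

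Since $\psi_1$ is bounded and upper semicontinuous,
$\limsup_{T\uparrow1}\EE\ell(T,X_T)\le\EE\log\psi_1(X_1)$. By Gibbs'
inequality the right side is at most
$\sum_Dp(D')\log(p(D')/|D'|)\le C$. So $I(1)\le C$ by \eqref{eq:ito}, and
Fatou's lemma passes this to the limit.

Let $P$ be the law of $X$, and $Q$ the law of the Doob process with drift
$\nabla\ell$ started from $\mu_0$. Its terminal law $Q_1$ has density
$\psi_1\varphi$, where $\varphi=g_1*(\mu_0/\psi(0,\cdot))$ lies in $[1/C,C]$
on the compact set. Put $\mathcal H:=\EE^Q\log\psi_1(X_1)<\infty$. The argument
above, with $\gamma=1$, gives
$\frac12\EE^Q\int_0^1|\nabla\ell|^2dt\le\mathcal H+C$. Girsanov's theorem on
$[0,T]$, data processing and lower semicontinuity then give
\begin{align*}
(\gamma-1)^2(\mathcal H+C)&\ge\KL(Q_1\|p)\\
&\ge\sum_DQ_1(D')\log\frac{Q_1(D')}{p(D')}\ge\mathcal H-C .
\end{align*}
If $\theta<\frac12$ then $\gamma-1<1$, so $\mathcal H\le C$. Thus
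$\int\psi_1\log_+\psi_1\le C$, and every weak limit of $\nu^h$ has a density.
\end{proof}

\section{Bridges between distant clusters}
\label{sec:clusters}

Fix \emph{targets} $y_1,\dots,y_N\in\RR^d$, \emph{log-weights} $a_i\in\RR$ and
a \emph{source} $b\in\RR^d$. From here on time is indexed by $s$, which
decreases from $1$ to $0$.

\begin{definition}[$\eta$-path]
For a measurable family $\pi(s)$ of probability vectors on the targets, put
\begin{align*}
n_i(s)&:=\int_s^1\gamma s^\gamma\sigma^{-\gamma-1}\pi_i(\sigma)\,d\sigma,\\
z(s)&:=s^\gamma b+\textstyle\sum_in_i(s)y_i,\\
H_i(s)&:=sa_i+z(s)\cdot y_i-\tfrac12|y_i|^2 .
\end{align*}
Thus $\sum_in_i=1-s^\gamma$. Target $i$ is \emph{active} at $s$ if
$H_i(s)\ge\max_jH_j(s)-\eta$. We call $\pi$ an \emph{$\eta$-path} if $\pi(s)$
always charges only active targets. It \emph{ends in} a set $S$ if only
members of $S$ are active for all small $s$.
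\end{definition}

\begin{lemma}[Removing the noise]
\label{lem:noise}
Let $\eta,\eps\in(0,1)$ and $R\ge\max(1,|b|,\max_i|y_i|)$. Suppose each $y_i$
is at distance at least $\eta$ from the convex hull of the others. There is an
$L_0$, polynomial in $N,d,R,1/\eta,1/\eps$ and independent of $a$, such that
the following holds for $L\ge L_0$. Let $\nu$ be carried by the balls
$\cB_i:=\BB(Ly_i,2)$, with $\nu(\cB_i)\propto e^{L^2a_i}$, and let
$X_0\in\BB(Lb,1)$. If every $\eta$-path ends in $S$, then
$X_1\in\bigcup_{i\in S}\cB_i$ with probability at least $1-\eps$.
\end{lemma}

\begin{proof}
By Doob's inequality, $\sup|W|\le\omega:=\sqrt{d/\eps}$ with probability at
least $1-\eps$. Work on this event and put $x(s):=X_{1-s}/L$. By
\eqref{eq:voc}, $|x|\le2R$ for large $L$. Let $\tilde H_i$ be $H_i$ with $x$
in place of $z$. The posterior mass of $\cB_i$ is proportional to
$\exp(L^2(\tilde H_i+e_i)/s)$, with $|e_i|\le8R/L$. If $L\ge64R/\eta$, the
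indices with $\tilde H_i<\max\tilde H-\eta/2$ therefore carry posterior mass
at most $Ne^{-L^2\eta/4}$. Delete them, and normalise the remaining masses to
define $\pi(s)$. By \eqref{eq:voc},
\[
|x-z|\le(3+2\omega)/L+2RNe^{-L^2\eta/4}\le\eta/(4R)
\]
for $L\ge L_0$. Hence $|H_i-\tilde H_i|\le\eta/4$, and $\pi$ is an
$\eta$-path. It ends in $S$, so $X_1/L$ is within $\eta/4$ of the convex hull
of $\{y_i:i\in S\}$. By Lemma~\ref{lem:terminal}(i) it is also within
$2/L\le\eta/4$ of some $y_j$. This forces $j\in S$.
\end{proof}

A target that is ever active has a first active time, by continuity. To show
that it is never active, it is enough to show that it trails by more than
$\eta$ as long as it has not been active before. Until a target outside a
subfamily first becomes active, an $\eta$-path is an $\eta$-path of that
subfamily. The arguments below run forward in time, so they apply on such
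initial segments.

For $s\le\sigma$ put $q:=(s/\sigma)^\gamma$ and
$\tilde n_i:=n_i(s)-qn_i(\sigma)$. The $\tilde n_i$ are nonnegative and sum to
$1-q$, and $\tilde n_i=0$ if $i$ is inactive on $(s,\sigma)$. Also
$s\ge q\sigma$. Directly from the definition,
\begin{equation}
\label{eq:restart}
\begin{split}
(H_k-H_j)(s)={}&q(H_k-H_j)(\sigma)+(s-q\sigma)(a_k-a_j)\\
&+\sum_i\tilde n_i\bigl(y_i-\tfrac{y_j+y_k}2\bigr)\cdot(y_k-y_j).
\end{split}
\end{equation}

For $\rho,A>0$ define
\begin{align*}
\beta_\rho(A)&:=\max_{0<s\le1}s^{-\gamma}\bigl(sA-\rho(1-s^\gamma)\bigr),\\
G_{\rho,A}(s)&:=sA-s^\gamma\beta_\rho(A)-\rho(1-s^\gamma).
\end{align*}
Differentiating shows that $G_{\rho,A}$ is negative on $[0,1]$, except for a
zero at $s_*=\min\{1,\rho/(\theta A)\}$. Given two targets $j,k$, let
$\rho=\frac12|y_k-y_j|^2$. We call $b$ a \emph{comparator from $j$ to $k$ with
threshold $A$} if $(\frac{y_j+y_k}2-b)\cdot(y_k-y_j)=\beta_\rho(A)$.

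\begin{lemma}[Persistence and comparison]
\label{lem:compare}
Let $\eta<\frac12\min_{i\ne j}|y_i-y_j|^2$.
(i) If $a_k$ is maximal and $k$ is the only active target at some time, it
remains so.
(ii) Let $j,k$ be the only targets, $b$ a comparator from $j$ to $k$ with
threshold $A$, and $\delta>0$. Let $\eta$ be small in terms of
$\theta,\rho,A,\delta$. If $a_k-a_j\le A-\delta$, then $k$ is never active. If
$a_k-a_j\ge A+\delta$, then only $k$ is active for $s\le s_*$.
\end{lemma}

\begin{proof}
(i) While only $k$ is active, \eqref{eq:restart} bounds $H_k-H_j$ below by a
convex combination of its earlier value and $\frac12|y_k-y_j|^2$. Both exceed
$\eta$.

(ii) We have
$H_k-H_j=G_{\rho,A}(s)+s(a_k-a_j-A)+2\rho n_k$. In the first case this is at
most $\max_{[0,1]}(G_{\rho,A}(s)-s\delta)<0$ while $n_k=0$. In the second it
is at least $s_*\delta$ at $s_*$, and (i) applies.
\end{proof}

\section{The bridge need not be unique}
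\label{sec:nonunique}

We find two weight vectors that match three sources to three targets by two
different permutations.

\begin{lemma}[A cycle in the plane]
\label{lem:cycle}
There are non-collinear targets $y_0,y_1,y_2\in\RR^2$, sources $b_0,b_1,b_2$
and log-weights $a,a'$ with the following property. For small $\eta$, every
$\eta$-path from $b_k$ ends at $k$ under $a$, and at $k+1\pmod3$ under $a'$.
\end{lemma}

\begin{proof}
Take $y_0=0$, $y_1=(1,1)$ and $y_2=(-r,0)$, with $r$ large. Put $\rho=r^2/2$,
$A_1=2/(2^{-1}-2^{-\gamma})$, $A_2=4\rho/\theta$, and
\[
a=(0,\,-A_1-1,\,A_2+1),\qquad a'=(0,\,-A_1,\,A_2+3).
\]

\emph{Step 1: the source $b_2$.} Let $b_2$ be the comparator from $0$ to $2$
with threshold $A_2$ that satisfies $b_2\cdot y_1=A_1+\frac32$. Put
$G=G_{1,4/\theta}$, which vanishes only at $\frac14$. For log-weights
$(0,a_1,a_2)$,
\begin{align*}
H_0-H_1&=-sa_1-s^\gamma(A_1+\tfrac12)+n_0-n_1+(r+1)n_2,\\
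H_2-H_0&=\rho\,G(s)+s(a_2-A_2)+2\rho n_2-rn_1 .
\end{align*}
Under $a$, the first line is at least $\frac12$ while $n_1=0$. So target $1$
is never active, and the path ends at $2$ by Lemma~\ref{lem:compare}(ii).

Under $a'$, consider the path until target $2$ is first active. The first line
is at most $sA_1-s^\gamma(A_1+\frac12)+1-s^\gamma$. This is below $-\frac14$
on some $[s_1,1]$, with $s_1\in(\frac12,1)$ depending only on $\theta$. Only
target $1$ is active there, so $n_1(s)\ge s^\gamma(s_1^{-\gamma}-1)$ for
$s\le s_1$. The second line equals $\rho G+3s-rn_1$. For large $r$ it is at
most $-1$: on $[\frac18,\frac12]$ because of the term $-rn_1$, and elsewhere
because of $\rho G$. So target $2$ is never active. At $s=\frac12$ the first
line exceeds $\frac12$, by the choice of $A_1$.
Lemma~\ref{lem:compare}(i), for the targets $0$ and $1$, shows that the path
ends at $0$.

\emph{Step 2: the other sources.} Let $b_0$ be a comparator from $1$ to $0$
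with threshold $A_1+\frac12$. Let $b_1$ be a comparator from $1$ to $2$ with
threshold $A_1+A_2+\frac52$. By Lemma~\ref{lem:compare}(ii) they behave as
required if the third target $l$ is never active.

To arrange this, let $j,k$ be the compared targets and translate the source by
$-Be$, where $e\cdot(y_k-y_j)=0$ and $e\cdot(y_l-y_j)=1$. It remains a
comparator. Until $l$ is active, only the winner $w\in\{j,k\}$ is active for
$s\le s_*$. Hence $z(s)=y_w-Bs^\gamma e+O(s)$, uniformly in $B$, and
\[
H_w-H_l\ge\tfrac12|y_w-y_l|^2-Cs+Bs^\gamma\ge\tfrac14|y_w-y_l|^2
\]
for large $B$.
\end{proof}

\begin{theorem}[Non-uniqueness]
\label{thm:nonunique}
Let $\theta\in(0,1)$, $d\ge2$ and $\eps>0$. There are $\mu_0,\mu_1\in\cP(\RR^d)$
joined by two bridges whose endpoint couplings are at total variation distance
at least $1-2\eps$. The marginals can be chosen to have three atoms each, or
to have smooth compactly supported densities. In the second case both bridges
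have finite energy and, if $\theta<\frac12$, both terminal factors have
densities.
\end{theorem}

\begin{proof}
We may take $\eps$ small. Embed Lemma~\ref{lem:cycle} in $\RR^d$ and take $L$
large as in Lemma~\ref{lem:noise}. Choose any
$\chi_k\in\cP(\BB(Lb_k,1))$ and $\zeta_i\in\cP(\BB(Ly_i,1))$, for instance
point masses or smooth bumps.

For $\nu_i,\nu_i'\in\cP(\cB_i)$, consider the terminal factors
$\sum_ie^{L^2a_i}\nu_i$ and $\sum_ie^{L^2a_i'}\nu_i'$. Let $T_{ki}$ and
$T'_{ki}$ be the corresponding probabilities of going from $\chi_k$ to
$\cB_i$. Entry by entry, $T$ is within $\eps$ of the identity, and $T'$ is
within $\eps$ of a cyclic permutation matrix. Consider the equations
\[
c\,(T-T')=0,\qquad c_0+c_1+c_2=1
\]
for a row vector $c$. The rows of $T-T'$ sum to zero, so one equation is
redundant. The remaining square system is nonsingular at the two permutation
matrices, where $c=(\frac13,\frac13,\frac13)$. For small $\eps$ it therefore
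has a unique solution near that vector, continuous in $(\nu,\nu')$.

Start both processes from $\mu_0=\sum_kc_k\chi_k$. They give the same mass
$(cT)_i$, close to $\frac13$, to each $\cB_i$. Let $\Phi(\nu,\nu')$ list the
six conditional terminal laws on these balls. By Lemma~\ref{lem:terminal},
$\Phi$ satisfies the hypotheses of Lemma~\ref{lem:brouwer}. So we may choose
$(\nu,\nu')$ such that both conditional laws on $\cB_i$ equal $\zeta_i$. Both
processes are then bridges from $\mu_0$ to $\mu_1=\sum_i(cT)_i\zeta_i$.

The event that the source and the target have the same index has probability
at least $1-\eps$ under one bridge, and at most $\eps$ under the other. If the
$\zeta_i$ have bounded densities, the proof of
Proposition~\ref{prop:regular} applies to both.
\end{proof}

\begin{remark}[No global contraction]
For these marginals, an iteration that fixes every bridge is not a strict
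contraction in any metric. Nor are the bridges the minimisers of a strictly
convex functional of the path law over a convex set, even one allowed to
depend on $\theta$ and on both marginals.
\end{remark}

\section{Computing a bridge is PPAD-hard}
\label{sec:hard}

Let $\mu_0,\mu_1$ be finitely supported. An \emph{$\eps$-bridge} is a process
\eqref{eq:system}, started from $\mu_0$, with terminal factor
$\nu\in\cP(\supp\mu_1)$ and with terminal law within $\eps$ of $\mu_1$ in
total variation. Every bridge is an $\eps$-bridge by
Lemma~\ref{lem:terminal}(iii), so one exists by Theorem~\ref{thm:exist}.

\begin{theorem}[Hardness]
\label{thm:hard}
Fix a rational $\theta\in(0,1)$. Given finitely supported
$\mu_0,\mu_1\in\cP(\RR^5)$ and $\eps>0$, all with rational data, each of the
following tasks is PPAD-hard:
\begin{itemize}
\item[(a)] find the numbers $\log\nu(\{y\})$ of some $\eps$-bridge, each to
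within $1$;
\item[(b)] find the endpoint coupling of some $\eps$-bridge, each entry to
within $\eps$.
\end{itemize}
This holds even when the coordinates, the inverse masses and $1/\eps$ are
bounded by a polynomial, depending on $\theta$, in the number of atoms.
\end{theorem}

At $\theta=0$ both tasks take polynomial time on such instances. Indeed,
Sinkhorn's iteration on a positive matrix with entry sum $\Sigma$ and least
entry $\sigma$ reaches $\ell^1$ marginal error $\eps$ in
$O(\eps^{-2}\log(\Sigma/\sigma))$ steps~\cite[Thm.~2]{awr}. For the Gaussian
kernel this logarithm is polynomially bounded.

The proof has three parts. We encode a circuit in the marginals, analyse the
individual sources, and read a solution of the circuit from the mass balance.

\subsection{From circuits to marginals}

An instance of \textsc{Pure-Circuit} consists of nodes and gates. Each gate
involves three distinct nodes, and each node is the output of exactly one
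gate. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to
two kinds of gate.
\begin{itemize}
\item NOR has two inputs and one output. The output is $1$ if both inputs are
$0$, and is $0$ if some input is $1$.
\item PURIFY has one input and two outputs. At least one output is in
$\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete~\cite[Thm.~2.1]{purecircuit}.

We form a directed graph with a threshold $\tau$ on each arc. For NOR, draw
arcs of threshold $\frac12$ from the inputs to the output. For PURIFY with
input $w$ and outputs $v_1,v_2$, add two nodes $v_1',v_2'$. Draw $w\to v_1'$
with threshold $\frac13$, $w\to v_2'$ with threshold $\frac23$, and
$v_i'\to v_i$ with threshold $\frac12$. Let the nodes be $1,\dots,K$, let $E$
be the number of arcs, and put $M:=2E+2$.

\emph{Targets.} There are $N=2K+1$ targets: a ground $0$, and a sensor $v^-$
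and a sink $v^+$ for each node $v$. In $\RR\times\RR^2\times\RR^2$ put
\[
y_0=(1,0,0),\quad y_{v^-}=(0,\omega_v,0),\quad y_{v^+}=(0,0,\omega_v),
\]
where $\omega_v=(\cos\frac vK,\sin\frac vK)$. These are unit vectors. Targets
of different kinds are orthogonal, and distinct targets have inner product in
$[0,1-\varrho]$, where $\varrho:=1/(3K^2)$. The \emph{demand} is $M$ at each
sensor, $2M+1$ at each sink, and $K+2E$ at the ground.

\emph{Constants.} Put $A:=2/\theta$, $\beta:=\beta_1$ and $G:=G_{1,A}$, so
that $G(\frac12)=0$. Put $\kappa:=\frac12(2^{\gamma-1}-1)$ and
$c:=2^{-\gamma-1}\kappa\in(0,\frac18)$. Fix a rational $\delta>0$ with
\begin{equation}
\label{eq:delta}
5\delta\le c,\qquad \max_{[0,1]}\bigl(G(s)-\kappa s^\gamma\bigr)\le-3\delta .
\end{equation}
These constants depend only on $\theta$.

\emph{Sources.} Each source \emph{sees} a set $V$ of targets of different
kinds and has biases $(h_i)_{i\in V}$. It is placed at
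\[
b=\sum_{i\in V}(B+h_i)\,y_i .
\]
There are three sources for each node $v$, and a gate for each arc $w\to v$:
\begin{center}\small
\begin{tabular}{llll}
\hline
source & sees & biases & mass\\ \hline
tie & $v^-,v^+$ & $0,\,-\beta(A+1)$ & $2M$\\
low & $0,v^+$ & $0,\,-\beta(A)$ & $M$\\
high & $0,v^+$ & $0,\,-\beta(A+\delta)$ & $2$\\
gate & $w^-,0,v^+$ & $1-\delta\tau,\,0,\,-\beta(A)-\kappa$ & $2$\\ \hline
\end{tabular}
\end{center}
The first three are comparators to $v^+$, with thresholds $A+1$, $A$ and
$A+\delta$. Let $\bar h=\bar h(\theta)$ bound all $|h_i|$. Put
$\Gamma:=2\bar h+1$ and $\Lambda:=N\Gamma+2\bar h$, and take a polynomially
bounded integer $B\ge\bar h+(6\Lambda/\varrho)^{\gamma+1}$.

\emph{Marginals.} The total source mass and the total demand both equal
$Z:=K(3M+2)+2E$. Set $\eps:=1/(100Z)$. Take an inverse-polynomial
$\eta<\varrho/6$, below the finitely many positive constants depending on
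$\theta$ that arise next. Take a polynomially bounded $L\ge L_0$ from
Lemma~\ref{lem:noise}, with $\delta L^2\ge200$. The atoms of $\mu_0$ and
$\mu_1$ are distinct rational points within distance $1$ of the points $Lb$
and $Ly_i$. They carry the source masses and the demands, divided by $Z$. The
construction takes polynomial time.

\subsection{Two ingredients}

The first ingredient confines a source to the targets it sees. It assumes no
bound on the log-weights, since none is known in advance. List the $a_i$ in
decreasing order. The \emph{top block} $S$ consists of the targets before the
first gap larger than $\Gamma$, or of all targets if there is no such gap.

\begin{lemma}[Addressing]
\label{lem:address}
If a source sees $V$ and $V\cap S\ne\emptyset$, then only members of $V\cap S$
are ever active on its $\eta$-paths.
\end{lemma}

\begin{proof}
Until another target is active, $z=\sum_{l\in V}z_ly_l$, where
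$z_l=s^\gamma(B+h_l)+n_l\ge0$ and $n_l=0$ for $l\notin S$. Let $i$ maximise
$z_l$ over $V\cap S$. Since $|V|\le3$,
\[
z_i\ge s^\gamma(B-\bar h)+\tfrac13(1-s^\gamma)\ge\tfrac13 .
\]
For $j\in V\setminus S$ we have $a_i-a_j>\Gamma$, so
$H_i-H_j\ge s(\Gamma-2\bar h)+\frac13(1-s^\gamma)\ge\frac13$. Also
$\max_{l\in V}z_l\le z_i+2\bar hs$.

A target $j\notin V$ is orthogonal to all but at most one member of $V$, and
$a_j\le a_i+N\Gamma$. Hence $H_i-H_j\ge\varrho z_i-s\Lambda$. This is at least
$\varrho/6$ if $s\le\varrho/(6\Lambda)$. Otherwise it is at least $5\Lambda$,
by the choice of $B$.
\end{proof}

The second ingredient describes the gates. The value of a node is stored
twice, in
\[
\xi_v:=\frac{a_{v^+}-a_0-A}{\delta},\qquad
\xi_v^-:=\frac{a_{v^-}-a_0+1}{\delta}.
\]

\begin{lemma}[Gate]
\label{lem:gate}
Consider an $\eta$-path of the gate of $w\to v$ on which only $w^-,0,v^+$ are
ever active, and suppose $|\xi_w^-|,|\xi_v|\le2$. Then the path ends in
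$\{0,v^+\}$. It ends at $0$ if $\xi_w^-\le\tau-\frac1{20}$, and at $v^+$ if
$\xi_w^-\ge\tau+\frac1{20}$.
\end{lemma}

\begin{proof}
Write $i=w^-$ and $k=v^+$. After subtracting a common term,
\begin{align*}
H_i&=s^\gamma-s+\delta(s\xi_w^--s^\gamma\tau)+n_i,\qquad H_0=n_0,\\
H_k&=G(s)+1-s^\gamma-\kappa s^\gamma+\delta s\xi_v+n_k .
\end{align*}
The three targets are orthonormal, so the sum in \eqref{eq:restart} is
$\tilde n_k-\tilde n_j$. At $s=\frac12$ we have $G=0$ and
$s-s^\gamma=2\kappa s^\gamma$. Using $n_i\le1-s^\gamma$ and \eqref{eq:delta},
\begin{equation}
\label{eq:half}
(H_k-H_i)(\tfrac12)\ge c,\qquad (H_0-H_i)(\tfrac12)\ge-2 .
\end{equation}
From then on, until $i$ is active again, \eqref{eq:restart} gives
$H_k-H_i\ge qc+\tilde n_k$ and $H_0-H_i\ge-2q+\tilde n_0$, with
$\tilde n_k+\tilde n_0=1-q$. Averaging with weights $1-c/6$ and $c/6$ gives
$\max(H_k,H_0)-H_i\ge c/6$. So $i$ is inactive for all $s\le\frac12$.

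Let $\xi_w^-\le\tau-\frac1{20}$. While only the ground is active,
$H_0-H_i\ge1-s^\gamma+\delta s/20\ge\delta/20$, and
$H_0-H_k\ge\delta$ by \eqref{eq:delta}. So no other target becomes active.

Let $\xi_w^-\ge\tau+\frac1{20}$. While only $i$ is active,
$H_i-H_0\ge1-s+\delta s/20\ge\delta/20$. The first other target to be active
is therefore $k$, at a time $\sigma\ge\frac12$ by \eqref{eq:half}. At that
time $H_k-H_0\ge\delta/20-\eta$. On $[\frac12,\sigma]$, until the ground is
active, \eqref{eq:restart} gives
$H_k-H_0\ge2^{-\gamma}(\delta/20-\eta)>\eta$. So the ground stays inactive,
and only $k$ is active at $s=\frac12$. Lemma~\ref{lem:compare}(i) applies,
since $a_k$ is the largest of the three log-weights.
\end{proof}

\subsection{Every approximate bridge solves the circuit}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take any $\eps$-bridge for the marginals above. Every atom of $\mu_1$ receives
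positive mass, so by Lemma~\ref{lem:terminal}(i) the log-weights
$a_i:=L^{-2}\log\nu(\cB_i)$ are finite. Count mass in units of $1/Z$. Each set
of targets receives its demand up to $\frac1{100}$. By Lemma~\ref{lem:noise},
a conclusion about where $\eta$-paths end fails for at most a fraction $\eps$
of each source. So each balance below holds up to an error of $\frac1{50}$. We
use Lemma~\ref{lem:compare}(ii) with tolerance $\delta/20$.

\emph{Step 1: the top block contains every target.} The following allocation
meets all demands exactly. Split each tie and each high source equally between
its two targets, and each gate equally between its sink and the ground. Let
the low source of $v$ send the in-degree of $v$ to the ground, and the rest to
$v^+$.

Ties and high sources connect all the targets. So if $S$ were a proper subset,
one of them would see $S$ and allocate at least one unit outside $S$. The
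sources that see $S$ would then exceed the demand of $S$ by at least one unit.
By Lemma~\ref{lem:address} they all end in $S$, a contradiction. Hence $S$
contains every target, and for each source only the targets it sees are ever
active.

\emph{Step 2: the two copies agree.} The gates have total mass $M-2$. If
$\xi_v-\xi_v^-\ge\frac1{20}$, the tie goes to $v^+$, and $v^-$ receives at most
$M-2$. If $\xi_v-\xi_v^-\le-\frac1{20}$, then $v^-$ receives at least $2M$.
Its demand is $M$, so $|\xi_v-\xi_v^-|<\frac1{20}$.

\emph{Step 3: the values are bounded.} The pair $\{v^-,v^+\}$ has demand
$3M+1$, of which the tie supplies $2M$. The low and high sources of $v$ and
the gates must supply the remaining $M+1$. If $\xi_v\le-\frac1{20}$ they supply
at most $M-2$. If $\xi_v\ge\frac{21}{20}$ they supply at least $M+2$. Hence
$|\xi_v|,|\xi_v^-|\le2$, and Lemma~\ref{lem:gate} applies to every gate.

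\emph{Step 4: the node rule.} Say that an arc $w\to v$ \emph{fires} if
$\xi_w\ge\tau+\frac1{10}$, and is \emph{silent} if $\xi_w\le\tau-\frac1{10}$.
By Step~2 and Lemma~\ref{lem:gate}, its gate then goes to $v^+$ or to the
ground, respectively. No gate ends at a sensor.

If some arc into $v$ fires, the low source of $v$ sends at most $M-1$ to
$v^+$, which forces $\xi_v<\frac1{20}$. If all arcs into $v$ are silent, the
high source sends at least $1$ to $v^+$, which forces $\xi_v>\frac{19}{20}$.

\emph{Step 5: decoding.} In case (a), we know $\xi_v$ to within
$2/(\delta L^2)\le\frac1{100}$. Give $v$ the value $0$ if the estimate is at
most $\frac1{10}$, the value $1$ if it is at least $\frac9{10}$, and $\bot$
otherwise. In case (b), give $v$ the value $0$ if its low source is reported
to send at most $M-\frac12$ to $v^+$. Give it the value $1$ if its high source
is reported to send at least $\frac12$ to $v^+$, and $\bot$ otherwise.

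In both cases, value $0$ implies $\xi_v\le0.11$ and value $1$ implies
$\xi_v\ge0.89$, so the rule is unambiguous. It follows that all arcs leaving a
node of value $0$ are silent, and all arcs leaving a node of value $1$ fire.
By Step~4, a node has value $0$ if some incoming arc fires, and value $1$ if
all incoming arcs are silent.

This is the NOR rule. For PURIFY, an input in $\{0,1\}$ is negated twice along
each branch, so it is copied. For any input $w$, the number $\xi_w$ is at
distance at least $\frac1{10}$ from one of $\frac13$ and $\frac23$. So one of
$v_1',v_2'$ has a value in $\{0,1\}$, and hence so does one of $v_1,v_2$. We
have solved the instance of \textsc{Pure-Circuit}.
\end{proof}

\begin{remark}[Atoms are inessential]
The proof uses only the masses of the balls. The atoms may be replaced by
arbitrary laws on the unit balls, for instance smooth bumps. Any terminal
factor carried by the $\cB_i$ that gives these balls their masses, to within
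$\eps$ in total variation, still encodes a solution of the circuit. This
includes the factors $\nu^h$ of Lemma~\ref{lem:brouwer}, which have bounded
densities for every $\theta$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For Brownian dynamics with no state cost and $\theta\in(0,1)$, Brouwer's
theorem takes the place of the KL projection and gives a fixed-point bridge
between any laws with finite second moments. Uniqueness fails from dimension
two, and for rational $\theta$ computation is PPAD-hard in dimension five. The
examples depend on $\theta$, so they do not exclude good behaviour for fixed
marginals and small $\theta$. We have not settled uniqueness in dimension one,
the complexity in dimensions below five, or membership in PPAD. We also do not
know whether a smooth target admits a terminal factor with a density when
$\theta\ge\frac12$.

\begin{thebibliography}{99}

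\bibitem{leonard} C.~L\'eonard, ``A survey of the Schr\"odinger problem and
some of its connections with optimal transport,'' \emph{Discrete Contin. Dyn.
Syst.}, vol.~34, pp.~1533--1574, 2014.

\bibitem{liaisons} Y.~Chen, T.~T. Georgiou, and M.~Pavon, ``Stochastic control
liaisons: Richard Sinkhorn meets Gaspard Monge on a Schr\"odinger bridge,''
\emph{SIAM Review}, vol.~63, pp.~249--313, 2021.

\bibitem{awr} J.~Altschuler, J.~Weed, and P.~Rigollet, ``Near-linear time
approximation algorithms for optimal transport via Sinkhorn iteration,'' in
\emph{Proc. NeurIPS}, 2017, arXiv:1705.09634.

\bibitem{behjoo} H.~Behjoo, ``The risk-sensitive Schr\"odinger bridge is not a
KL projection,'' arXiv:2609.27250, 2026.

\bibitem{jacobson} D.~Jacobson, ``Optimal stochastic linear systems with
exponential performance criteria and their relation to deterministic
differential games,'' \emph{IEEE Trans. Autom. Control}, vol.~18,
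pp.~124--131, 1973.

\bibitem{whittle} P.~Whittle, \emph{Risk-Sensitive Optimal Control}. Wiley,
1990.

\bibitem{cherian} C.~B. Cherian, Y.~Isik, and A.~Halder, ``Linear exponential
quadratic Gaussian covariance steering,'' arXiv:2609.12463, 2026.

\bibitem{dhariwal} P.~Dhariwal and A.~Nichol, ``Diffusion models beat GANs on
image synthesis,'' in \emph{Proc. NeurIPS}, 2021.

\bibitem{chidambaram} M.~Chidambaram, K.~Gatmiry, S.~Chen, H.~Lee, and J.~Lu,
``What does guidance do? A fine-grained analysis in a simple setting,''
arXiv:2409.13074, 2024.

\bibitem{cao} R.~Cao, Y.~Wu, and N.~Chandramoorthy, ``On the robustness of
distribution support under diffusion guidance,'' arXiv:2605.07220, 2026.

\bibitem{papadimitriou} C.~H. Papadimitriou, ``On the complexity of the parity
argument and other inefficient proofs of existence,'' \emph{J. Comput. Syst.
Sci.}, vol.~48, pp.~498--532, 1994.

\bibitem{yardim} B.~Yardim, A.~Goldman, and N.~He, ``When is mean-field
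reinforcement learning tractable and relevant?'' arXiv:2402.05757, 2024.

\bibitem{purecircuit} A.~Deligkas, J.~Fearnley, A.~Hollender, and
T.~Melissourgos, ``Pure-Circuit: Strong inapproximability for PPAD,'' in
\emph{Proc. IEEE FOCS}, 2022, arXiv:2209.15149.

\bibitem{peng} C.~Papadimitriou and B.~Peng, ``Public goods games in directed
networks,'' in \emph{Proc. ACM EC}, 2021.

\bibitem{nash} J.~Nash, ``Non-cooperative games,'' \emph{Ann. of Math.},
vol.~54, pp.~286--295, 1951.

\bibitem{aronson} D.~G. Aronson, ``Non-negative solutions of linear parabolic
equations,'' \emph{Ann. Scuola Norm. Sup. Pisa}, vol.~22, pp.~607--694, 1968.

\end{thebibliography}
\end{document}
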